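\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Etrc}{E_{\mathrm{trc}}^{\mathrm{rgv}}}

\begin{document}

\title{Generalized Random Gilbert-Varshamov Codes:\\
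A Short Derivation of the Typical Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truong and Guill\'en i F\`abregas gave a single-letter formula for the typical error exponent of generalized random Gilbert-Varshamov (RGV) codes over discrete memoryless channels with generalized likelihood decoding. We give a short proof, for continuous decoding metrics and positive rates that meet their rate condition. It uses only type counting and the inequalities of Markov, Chebyshev and Jensen. The formula needs a continuity condition that is absent from the original statement. For a fixed composition, this condition holds at all but countably many rates, and it holds at every rate if the distance function is concave or if the code has at most $e^{nR-\sqrt n}$ words. We show by example that the formula can fail otherwise, and we determine exactly when it holds for a fixed composition.
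\end{abstract}

\section{Introduction}

Since Shannon \cite{Shannon}, the usual way to show that good codes exist has been to draw one at random. The error probability averaged over the ensemble gives the random coding exponent. At low rates this average is dominated by rare bad codes, and better exponents follow from expurgation \cite{Gallager} or from the graph decomposition of Csisz\'ar and K\"orner \cite{CK81}.

The typical random coding (TRC) exponent averages the logarithm of the error probability instead. Barg and Forney \cite{BF} studied it for the binary symmetric channel. Nazari, Anastasopoulos and Pradhan \cite{Nazari} bounded it from both sides for constant composition codes over a discrete memoryless channel (DMC). Merhav \cite{Merhav18} found its exact value for independent constant composition codewords and the generalized likelihood decoder (GLD) of \cite{Merhav17}. Tamir \emph{et al.} \cite{Tamir} studied the deviations from this value.

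Somekh-Baruch, Scarlett and Guill\'en i F\`abregas \cite{SSG} introduced generalized random Gilbert-Varshamov (RGV) codes, in which each codeword is drawn at a prescribed minimum distance from the earlier ones. Truong and Guill\'en i F\`abregas \cite[Theorem~1]{TG} gave the TRC exponent of this ensemble under the GLD.\footnote{All statement numbers and comparisons refer to the arXiv version of November 2022.} Their proof, the only one we know of, adapts that of \cite{Merhav18} to dependent codewords. It estimates the joint laws of sets of codewords, and it controls the denominator of the GLD from both sides with Hoeffding-type inequalities for dependent variables. One of these estimates is double-exponential \cite[Lemma~14]{TG}.

\subsection{Contributions}

\begin{itemize}
\item We prove the formula of \cite[Theorem~1]{TG} from first principles, under its rate condition and a continuity condition (Theorem~\ref{thm:main}). The same argument shows that the exponent of the random code converges in probability. We do not revisit the tail estimates of \cite{TG}.
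\item We show that some such condition is needed, because the statement in \cite{TG} is false without one (Proposition~\ref{prop:example}). The exceptions are rare (Lemma~\ref{lem:cont}) and do not include the Hamming, Bhattacharyya or mutual information distances. For a fixed composition, which is the setting of \cite{TG}, Proposition~\ref{prop:iff} establishes the formula in every case in which it is true.
\end{itemize}

Two observations shorten the proof. First, the function $\alpha$ in the formula, which describes the typical denominator of the GLD, can be removed by a single-letter argument (Lemma~\ref{lem:form}). We therefore never need a lower bound on that denominator. Second, the total error probability of a code can only grow when words are added, and rejection sampling places the RGV code between two sets of independent words (Lemma~\ref{lem:sampling}). All probabilities are then computed for independent words.

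Several ingredients come from earlier work. The objective left after removing $\alpha$ has the shape of the exponents in \cite{CK81}, \cite{Nazari} and \cite{SSG} for deterministic decoders, and its nested brackets appear in the random coding exponent of the likelihood decoder \cite{SMG,Merhav17}. We have not seen Lemma~\ref{lem:form} stated for a general metric, and we claim no priority for special cases. Truncating at one before averaging is the idea of the random coding union bound \cite{PPV}, used for RGV codes in \cite{SSG}. Counting codeword pairs by their second moment is done in \cite{Nazari,Merhav18}, and discarding bad triples by Markov's inequality is done in \cite{Merhav18}. Rejection sampling and the deletion method \cite{AS} are classical. A continuity proviso like ours appears in \cite{SSG} for the ensemble-average exponent.

\subsection{Notation}

Logarithms are natural, $[t]_+=\max\{t,0\}$ and $[M]=\{1,\dots,M\}$. We write $\hat P_{\bx\by}$ for the joint type of $(\bx,\by)$ and $\calT(P)$ for the class of a type $P$. The set of all distributions $P_{XX'}$ with both marginals equal to $Q$ is $\calQ(Q)$. The relation $a_n\doteq b_n$ means $a_n/b_n=e^{o(n)}$, uniformly over the types involved. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

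\subsection{Structure of the Paper}

Section~\ref{sec:pre} fixes the channel and the decoder. Section~\ref{sec:rgv} describes the ensemble and proves two lemmas about it. Section~\ref{sec:trc} states and proves the main theorem. Section~\ref{sec:jump} and the Appendix treat the exceptional rates and are not used in that proof.

\section{Preliminaries}\label{sec:pre}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$; zero transition probabilities are allowed. Let $g$ be a continuous real function of distributions on $\calX\times\calY$. Given a code $c=(\bx_1,\dots,\bx_M)$ and an output $\by$, the GLD selects message $m$ with probability proportional to $\exp\{ng(\hat P_{\bx_m\by})\}$. Its error probability is
\begin{equation}\label{eq:Pe}
\Pe(c)=\frac1M\sum_{m}\sum_{\by}W(\by|\bx_m)\frac{t_m(\by)}{1+t_m(\by)},
\qquad
t_m(\by)=\sum_{k\ne m}e^{n[g(\hat P_{\bx_k\by})-g(\hat P_{\bx_m\by})]}.
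\end{equation}
The exponent of the code is $E_n(c)=-\frac1n\log\Pe(c)$. If $M\ge2$, then $t_m(\by)\ge e^{-2n\|g\|_\infty}$, and so
\begin{equation}\label{eq:bounded}
0\le E_n(c)\le 2\|g\|_\infty+\tfrac1n\log2 .
\end{equation}

Throughout, $M=M_n$ satisfies $\frac1n\log M\to R>0$, and all codewords have type $Q_n$, where $Q_n\to Q$. The setting of \cite{TG} is $M=e^{nR}$ and $Q_n=Q$, with $n$ running over lengths for which $Q$ is a type.

Let $\calV(Q)$ be the set of distributions $P=P_{XX'Y}$ such that $P_{XX'}\in\calQ(Q)$ and $P_{XY}(x,y)=0$ whenever $W(y|x)=0$. Let $\calV_n$ be the set of types of length $n$ in $\calV(Q_n)$. Put
\begin{gather}
D(P)=D(P_{Y|X}\|W|P_X),\qquad J(P)=I_P(X';X,Y),\qquad
\gamma(P)=[g(P_{XY})-g(P_{X'Y})]_+,\nonumber\\
F(P,R)=D(P)+[J(P)+\gamma(P)-R]_+ .\label{eq:F}
\end{gather}
The function $F$ is jointly continuous in $R$ and $P$, as $P$ ranges over the compact set $\bigcup_Q\calV(Q)$.

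We use the standard estimates of the method of types \cite[Ch.~2]{CKbook}. There are polynomially many types. For $P\in\calV_n$, $(\bx,\by)\in\calT(P_{XY})$ and $\bU$ uniform on $\calT(Q_n)$,
\begin{align}
q&\triangleq\bbP[(\bx,\bU)\in\calT(P_{XX'})]=\bbP[(\bU,\bx)\in\calT(P_{XX'})]\doteq e^{-nI_P(X;X')},\label{eq:q}\\
p&\triangleq\bbP[(\bx,\bU,\by)\in\calT(P)]\doteq e^{-nJ(P)},\\
w&\triangleq\sum_{\by':(\bx,\by')\in\calT(P_{XY})}W(\by'|\bx)\doteq e^{-nD(P)}.
\end{align}
These numbers depend only on $P$ and $n$. With $\theta\triangleq e^{-n\gamma(P)}\le1$, they satisfy
\begin{equation}\label{eq:wF}
w\min\{1,\theta Mp\}\doteq e^{-nF(P,R)}.
\end{equation}
Finally, for $(\bx,\bx')\in\calT(P_{XX'})$,
\begin{equation}\label{eq:kappa}
\sum_{\by:(\bx,\bx',\by)\in\calT(P)}W(\by|\bx)=\frac{wp}{q}.
\end{equation}
Indeed, the sum is the same for all such pairs, it vanishes for other pairs, and its average over $\bx'\in\calT(Q_n)$ is $wp$.

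\section{RGV Random Codebook Ensembles and Properties}\label{sec:rgv}

\subsection{RGV Random Codebook Ensembles}

A \emph{distance function} $d$ is a continuous real function of distributions $P_{XX'}$ that is invariant under exchanging $X$ and $X'$. We write $d(\bx,\bx')=d(\hat P_{\bx\bx'})$. Given $\Delta\in\mathbb R$, the RGV code $\calC_n$ is built one word at a time: $\bx_i$ is uniform among the words of $\calT(Q_n)$ whose distance from each of $\bx_1,\dots,\bx_{i-1}$ exceeds $\Delta$. As in \cite{SSG,TG}, we assume the rate condition
\begin{equation}\label{eq:rate}
R\le\min_{P_{XX'}\in\calQ(Q):\,d(P_{XX'})\le\Delta}I_P(X;X')-2\delta
\qquad\text{for some }\delta>0 .
\end{equation}
In particular, every $P_{XX'}\in\calQ(Q)$ with $I_P(X;X')\le R$ has $d(P_{XX'})>\Delta$. The TRC exponent is
\begin{equation}
\Etrc(R,Q,d,\Delta)=\lim_{n\to\infty}\bbE[E_n(\calC_n)],
\end{equation}
when the limit exists. Its formula involves Merhav's functions \cite{Merhav18}
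\begin{align}
\alpha(R,P_Y)&=\max_{P_{X'|Y}:\,P_{X'}=Q,\ I_P(X';Y)\le R}\big\{g(P_{X'Y})-I_P(X';Y)\big\}+R,\label{eq:alpha}\\
\Gamma(P_{XX'},R)&=\min_{P_{Y|XX'}}\Big\{D(P)+I_P(X';Y|X)+\big[\max\{g(P_{XY}),\alpha(R,P_Y)\}-g(P_{X'Y})\big]_+\Big\}.
\end{align}

\subsection{Properties of RGV Codebooks}

Let $\bU_1,\bU_2,\dots$ be independent and uniform on $\calT(Q_n)$. We call them \emph{proposals}. Let $b=\bbP[d(\bx,\bU_1)\le\Delta]$, which is the same for all $\bx\in\calT(Q_n)$.

\begin{lemma}\label{lem:sampling}
Under \eqref{eq:rate}, $Mb\to0$. For large $n$, the code $\calC_n$ can be generated as a subsequence of the proposals so that:
\begin{itemize}
\item[(a)] w.h.p., $\calC_n$ is a subsequence of $(\bU_1,\dots,\bU_{2M})$;
\item[(b)] if $i\le M$ and $d(\bU_i,\bU_k)>\Delta$ for all $k\in[M]\setminus\{i\}$, then $\bU_i$ is a codeword.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For large $n$, every $P_{XX'}\in\calQ(Q_n)$ with $d(P_{XX'})\le\Delta$ has $I_P(X;X')\ge R+\delta$, since otherwise a limit point would violate \eqref{eq:rate}. By \eqref{eq:q}, $Mb\le e^{-n\delta+o(n)}$.

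Scan the proposals in order, accept one if its distance from every accepted word exceeds $\Delta$, and stop after $M$ acceptances. Given the past, a proposal is rejected with probability at most $Mb<1$, and an accepted proposal is uniform among the admissible words. The output is therefore the RGV code, and (b) is immediate. Statement (a) fails only if more than $M$ of the first $2M$ proposals are rejected. By Markov's inequality, this has probability at most $2Mb$.
\end{IEEEproof}

\subsection{Type Enumerators and the Error Probability}

For a code $c=(\bx_1,\dots,\bx_M)$ with words in $\calT(Q_n)$ and for $P\in\calV_n$, let $N_P(m,\by)$ be the number of $k\ne m$ with $(\bx_m,\bx_k,\by)\in\calT(P)$. Define
\begin{equation}\label{eq:S}
S_P(c)=\frac1M\sum_m\sum_{\by}W(\by|\bx_m)\min\{1,\theta N_P(m,\by)\}.
\end{equation}
The unnormalized sum in \eqref{eq:S} can only grow when words are added to $c$.

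\begin{lemma}\label{lem:types}
For every such code, $\ \frac12\max_{P\in\calV_n}S_P(c)\le\Pe(c)\le\sum_{P\in\calV_n}S_P(c)$.
\end{lemma}

\begin{IEEEproof}
If $W(\by|\bx_m)>0$, then $t\triangleq t_m(\by)$ equals $\sum_{P\in\calV_n}t_P$, where $t_P=N_P(m,\by)e^{n[g(P_{X'Y})-g(P_{XY})]}$. Hence
\[
\tfrac12\max_P\min\{1,t_P\}\le\tfrac12\min\{1,t\}\le\frac{t}{1+t}\le\min\{1,t\}\le\sum_P\min\{1,t_P\}.
\]
Since $N_P(m,\by)$ is an integer, $\min\{1,t_P\}=\min\{1,\theta N_P(m,\by)\}$. Substitute in \eqref{eq:Pe}.
\end{IEEEproof}

\section{Typical Random Coding Exponent of RGV Codes}\label{sec:trc}

Call $P\in\calV(Q)$ \emph{feasible} if $I_P(X;X')\le2R$ and $d(P_{XX'})>\Delta$, and define
\begin{equation}
E(R,Q)=\inf_{P\text{ feasible}}F(P,R),\qquad R_n=\frac1n\log M+\frac1{\sqrt n}.
\end{equation}
Fix a map $\phi:\calX^2\to\calY$ with $W(\phi(x,x')|x)>0$. Let $P^0$ be the law of $(X,X',\phi(X,X'))$, where $X$ and $X'$ are independent with law $Q$. Under \eqref{eq:rate}, $P^0$ is feasible, so $E(R,Q)$ is finite.

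\begin{theorem}\label{thm:main}
Let $Q$, $d$, $\Delta$ and $R>0$ satisfy \eqref{eq:rate}. For every $\eps>0$, w.h.p.,
\begin{equation}\label{eq:sandwich}
E(R_n,Q_n)-\eps\le E_n(\calC_n)\le E(R,Q)+\eps .
\end{equation}
Suppose also that the continuity condition
\begin{equation}\label{eq:cont}
\liminf_{n\to\infty}E(R_n,Q_n)\ge E(R,Q)
\end{equation}
holds. Then $E_n(\calC_n)\to E(R,Q)$ in probability, the TRC exponent exists, and
\begin{equation}\label{eq:main}
\Etrc(R,Q,d,\Delta)=E(R,Q)=
\inf_{\substack{P_{XX'}\in\calQ(Q):\\ I_P(X;X')\le2R,\ d(P_{XX'})>\Delta}}
\big\{\Gamma(P_{XX'},R)+I_P(X;X')-R\big\}.
\end{equation}
\end{theorem}

The last expression is the formula of \cite[Theorem~1]{TG}. We write an infimum because the distance constraint is strict. Before the proof, we show that \eqref{eq:cont} excludes very little.

\begin{lemma}\label{lem:cont}
Under \eqref{eq:rate}, condition \eqref{eq:cont} holds in each of the following cases:
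\begin{itemize}
\item[(i)] $Q_n=Q$ and $E(\cdot,Q)$ is right-continuous at $R$, which is so for all but countably many $R$;
\item[(ii)] $Q_n=Q$ and $M\le e^{nR-\sqrt n}$;
\item[(iii)] $E(R,Q)$, as a function of the threshold, is continuous at $\Delta$, which is so for all but countably many $\Delta$;
\item[(iv)] $d$ is concave on $\calQ(Q)$, as are all additive distances and $d=-I_P(X;X')$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The function $E$ is non-increasing in $R$ and non-decreasing in $\Delta$. This gives both countability claims, (i) and (ii). If \eqref{eq:cont} fails, a limit point of near-minimizers is a $P\in\calV(Q)$ with $I_P(X;X')\le2R$, $d(P_{XX'})\ge\Delta$ and $F(P,R)<E(R,Q)$. This $P$ is feasible for every threshold below $\Delta$, which contradicts (iii). In case (iv), $(1-s)P+sP^0$ is feasible for $0<s\le1$, because $I_P(X;X')$ is convex on $\calQ(Q)$. Letting $s\to0$ contradicts the definition of $E(R,Q)$.
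\end{IEEEproof}

Taking $d\equiv0$ and $\Delta=-1$ makes the codewords independent and recovers \cite[Theorem~1]{Merhav18} for $R>0$. We also recover the comparison in \cite{TG} with the expurgated exponent $E_{\rm ex}(R,Q)$ of the GLD, which is the infimum in \eqref{eq:main} taken over $I_P(X;X')\le R$.

\begin{corollary}
Under \eqref{eq:rate}, $E(R,Q)\le E_{\rm ex}(R,Q)$. For $R>0$, $d=-I_P(X;X')$ and $\Delta=-(R+2\delta)$, formula \eqref{eq:main} holds and its value tends to $E_{\rm ex}(R,Q)$ as $\delta\downarrow0$.
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:form} below, $E_{\rm ex}(R,Q)$ is the minimum of $F(P,R)$ over $P\in\calV(Q)$ with $I_P(X;X')\le R$. All such $P$ are feasible. The stated choice satisfies \eqref{eq:rate} and Lemma~\ref{lem:cont}(iv), and its feasible points have $I_P(X;X')\le R+2\delta$. The limit follows from compactness and the continuity of $F$.
\end{IEEEproof}

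\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Equality of the two expressions}

The second equality in \eqref{eq:main} is a case of the following lemma, by \eqref{eq:rate}.

\begin{lemma}\label{lem:form}
If $\calA\subseteq\calQ(Q)$ contains every $P_{XX'}\in\calQ(Q)$ with $I_P(X;X')\le R$, then
\[
\inf_{P_{XX'}\in\calA}\big\{\Gamma(P_{XX'},R)+I_P(X;X')-R\big\}
=\inf_{P\in\calV(Q):\,P_{XX'}\in\calA}F(P,R).
\]
\end{lemma}

\begin{IEEEproof}
Write $\alpha=\alpha(R,P_Y)$. By the chain rule, the left side is the infimum, over the same set as on the right, of
\[
G(P)=D(P)+J(P)-R+\big[\max\{g(P_{XY}),\alpha\}-g(P_{X'Y})\big]_+ .
\]

We first show $G\ge F$. Clearly $G-D\ge J+\gamma-R$, so it suffices to show $G-D\ge0$. This is obvious if $J\ge R$. If $J<R$, then $I_P(X';Y)\le J<R$, so $P_{X'|Y}$ is a candidate in \eqref{eq:alpha}. Hence $\alpha-g(P_{X'Y})\ge R-J$, as required.

Conversely, fix $P$ in the set. If $\alpha\le g(P_{XY})$, then $G(P)=D+J+\gamma-R\le F(P,R)$. If $\alpha>g(P_{XY})$, keep $P_{XY}$ and redraw $X'$ from $Y$ alone, using a maximizer in \eqref{eq:alpha}. The resulting law $\tilde P$ satisfies
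\[
I_{\tilde P}(X;X')\le J(\tilde P)=I_{\tilde P}(X';Y)\le R,
\qquad \alpha-g(\tilde P_{X'Y})=R-J(\tilde P).
\]
Thus $\tilde P_{XX'}\in\calA$ and $G(\tilde P)=D(P)\le F(P,R)$.
\end{IEEEproof}

\subsubsection{Lower bound on the exponent}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:rate}. Let $\calD_n\subseteq\calV_n$ be non-random sets such that, w.h.p., $\calD_n$ contains every $P\in\calV_n$ for which $P_{XX'}$ is the joint type of two codewords. Then, for every $\eps>0$, w.h.p.\ $E_n(\calC_n)\ge\min_{P\in\calD_n}F(P,R)-\eps$.
\end{proposition}

\begin{IEEEproof}
Regard $\calU=(\bU_1,\dots,\bU_{2M})$ as a code of size $2M$. In this code, given $\bU_m$, the count $N_P(m,\by)$ has mean at most $2Mp$ if $(\bU_m,\by)\in\calT(P_{XY})$, and it is zero otherwise. Jensen's inequality and \eqref{eq:wF} give
\[
\bbE[S_P(\calU)]\le w\min\{1,2\theta Mp\}\doteq e^{-nF(P,R)}.
\]
W.h.p., $S_P(\calC_n)=0$ for all $P\notin\calD_n$, and $S_P(\calC_n)\le2S_P(\calU)$ for all $P$ by Lemma~\ref{lem:sampling}(a). Lemma~\ref{lem:types} then gives $\Pe(\calC_n)\le2\sum_{P\in\calD_n}S_P(\calU)$. Apply Markov's inequality to this sum of polynomially many terms.
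\end{IEEEproof}

By \eqref{eq:q} and the union bound, the probability that two of the first $2M$ proposals have empirical mutual information above $2R_n$ is at most a polynomial times $M^2e^{-2nR_n}=e^{-2\sqrt n}$. We may therefore take
\[
\calD_n=\{P\in\calV_n:\ I_P(X;X')\le2R_n,\ d(P_{XX'})>\Delta\}.
\]
On this set, $F(P,R)\ge F(P,R_n)-|R_n-R|\ge E(R_n,Q_n)-o(1)$. This proves the first inequality in \eqref{eq:sandwich}.

\subsubsection{Upper bound on the exponent}

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:rate}. Let $P=P^{(n)}\in\calV_n$ be types with $d(P_{XX'})>\Delta$ and $M^2q\to\infty$. Then, for every $\eps>0$, w.h.p.\ $E_n(\calC_n)\le F(P,R)+\eps$.
\end{proposition}

\begin{IEEEproof}
Consider the triples $(i,j,\by)$ with $i<j\le M$ and $(\bU_i,\bU_j,\by)\in\calT(P)$, and give each the weight $W(\by|\bU_i)$. By \eqref{eq:kappa}, their total weight is $Kwp/q$, where $K$ counts the pairs $i<j\le M$ with $(\bU_i,\bU_j)\in\calT(P_{XX'})$. Its mean is $a=\binom M2wp$. The indicators summed in $K$ are pairwise independent, because by \eqref{eq:q} conditioning on one word of a pair does not change the probability $q$. Hence $\operatorname{Var}K\le\bbE K=\binom M2q$. Since $\bbE K\to\infty$, Chebyshev's inequality shows that the total weight is at least $a/2$ w.h.p.

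Call such a triple \emph{bad} if, among the proposals $\bU_k$ with $k\in[M]\setminus\{i,j\}$,
\begin{itemize}
\item some $\bU_k$ is at distance at most $\Delta$ from $\bU_i$ or from $\bU_j$, or
\item more than $nMp$ of them satisfy $(\bU_i,\bU_k,\by)\in\calT(P)$.
\end{itemize}
Given $\bU_i$ and $\bU_j$, each triple is bad with probability at most $2Mb+1/n$, by the union bound and Markov's inequality. The expected weight of the bad triples is thus $o(a)$, and their weight is at most $a/4$ w.h.p. So the remaining, \emph{good}, triples weigh at least $a/4$ w.h.p.

Both words of a good triple are codewords, by Lemma~\ref{lem:sampling}(b). For fixed $(i,\by)$, the number $L$ of good triples $(i,j,\by)$ is at most $1+nMp$. If $L\ge1$, the codeword $\bU_i$ and the output $\by$ contribute to the sum in \eqref{eq:S} at least $W(\by|\bU_i)$ times
\[
\min\{1,\theta L\}\ge L\min\Big\{\theta,\frac1{1+nMp}\Big\}.
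\]
Summing over $(i,\by)$ and using Lemma~\ref{lem:types}, we obtain, w.h.p.,
\[
\Pe(\calC_n)\ge\frac{a}{8M}\min\Big\{\theta,\frac1{1+nMp}\Big\}
\doteq w\min\{\theta Mp,\,Mp,\,1\}\doteq e^{-nF(P,R)},
\]
where the last step uses $\theta\le1$ and \eqref{eq:wF}.
\end{IEEEproof}

Now choose a feasible $P$ with $F(P,R)<E(R,Q)+\eps/2$. Replace it by $(1-s)P+sP^0$ for a small $s>0$. By continuity this preserves both the last inequality and $d(P_{XX'})>\Delta$, and by convexity it makes $I_P(X;X')<2R$.

There are types $P^{(n)}\in\calV_n$ tending to $P$. To construct them, take sequences $(\bx,\bx',\by)$ whose joint type tends to $P$ and is supported within the support of $P$. Change $o(n)$ letters of $\bx$ and $\bx'$ so that both have type $Q_n$, and reset $y_\ell=\phi(x_\ell,x'_\ell)$ at each changed position. For large $n$, these types satisfy $d(P^{(n)}_{XX'})>\Delta$ and $F(P^{(n)},R)<E(R,Q)+\eps/2$, and $M^2q\doteq e^{n(2R-I_P(X;X'))}\to\infty$. Proposition~\ref{prop:upper} gives the second inequality in \eqref{eq:sandwich}.

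Under \eqref{eq:cont}, the bounds \eqref{eq:sandwich} show that $E_n(\calC_n)\to E(R,Q)$ in probability. By \eqref{eq:bounded}, the means converge as well. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{remark}
The metric $g(P_{XY})=\beta\sum_{x,y}P_{XY}(x,y)\log W'(y|x)$, with $\beta>0$, takes the value $-\infty$ if $W'$ has zeros. The theorem still holds provided that $W'(y|x)>0$ whenever $W(y|x)>0$, and that $\phi$ can be chosen with $W'(\phi(x,x')|x')>0$. This covers the $Z$-channel with $W'=W$. One restricts $\calV(Q)$ to those $P$ for which $g(P_{X'Y})$ is finite; the other laws contribute nothing to \eqref{eq:Pe} and have $G=\infty$. The function $F$ is continuous on the restricted sets, whose union is compact, and $P^0$, $\tilde P$ and $P^{(n)}$ all meet the restriction. In place of \eqref{eq:bounded}, the output obtained by applying $\phi$ letterwise to two codewords shows that $\Pe(c)\ge e^{-Cn}$ for a constant $C$.
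\end{remark}

\section{Exceptional Rates}\label{sec:jump}

Let $Q_n=Q$. By Lemma~\ref{lem:cont}(i), formula \eqref{eq:main} can fail only where $E(\cdot,Q)$ jumps. It does sometimes fail there, because polynomial factors can allow codeword pairs whose mutual information is slightly above $2R$.

\begin{proposition}\label{prop:example}
There are $W$, $g$, $Q$, $d$, $\Delta$ and $R>0$ satisfying \eqref{eq:rate} for which, with $Q_n=Q$ and $M=e^{nR}$, the TRC exponent is $\frac74\log2$ while the infimum in \eqref{eq:main} is $\frac94\log2$.
\end{proposition}

\begin{IEEEproof}
Let $W$ be the noiseless channel on $\{1,2,3,4\}$, let $Q$ be uniform, and let $g(P_{XY})=2I_P(X;Y)$. Let $R=\frac34\log2$ and let $n$ run over multiples of $8$, so that $M=2^{3n/4}$. Writing $I=I_P(X;X')$, take
\[
d(P_{XX'})=(I-\log2)\big(I-\tfrac32\log2\big),\qquad\Delta=0 .
\]
The forbidden range is $\log2\le I\le2R$, so \eqref{eq:rate} holds. Every $P\in\calV(Q)$ has $Y=X$, and hence $D=0$, $J=I$ and $\gamma=4\log2-2I$. Thus $F(P,R')=[4\log2-I-R']_+$ for all $R'$. Feasibility at rate $R$ means $I<\log2$, which gives $E(R,Q)=\frac94\log2$. By Lemma~\ref{lem:form}, this is the infimum in \eqref{eq:main}.

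Consider the type $P\in\calV_n$ with
\[
nP_{XX'}=\begin{pmatrix}
n/4&0&0&0\\ 0&n/4&0&0\\ 0&0&n/8+1&n/8-1\\ 0&0&n/8-1&n/8+1
\end{pmatrix}.
\]
Without the terms $\pm1$, its mutual information would be exactly $2R$. These terms keep the marginals and strictly lower the joint entropy. So $I>2R$ and $d(P_{XX'})>0$, while $I\to2R$. By Stirling's formula,
\[
q=\binom{n/4}{n/8+1}^2\,\frac{((n/4)!)^4}{n!}=\Theta\big(\sqrt n\,2^{-3n/2}\big),
\]
so $M^2q\to\infty$. Since $F(P,R)\to4\log2-3R=\frac74\log2$, Proposition~\ref{prop:upper} gives $E_n(\calC_n)\le\frac74\log2+\eps$ w.h.p. The matching lower bound follows from \eqref{eq:sandwich}, because $E(R_n,Q)\ge4\log2-3R_n$. By \eqref{eq:bounded}, the mean also tends to $\frac74\log2$.
\end{IEEEproof}

Such pairs are the only obstruction. For $\eps>0$, let $\calB_n(\eps)$ be the set of marginals $P_{XX'}$ of the types $P\in\calV_n$ with $d(P_{XX'})>\Delta$ and $F(P,R)\le E(R,Q)-\eps$. Every member of $\calB_n(\eps)$ has $I_P(X;X')>2R$, by the definition of $E(R,Q)$. Put
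\[
\lambda_n(\eps)=\binom M2\,\bbP\big[\hat P_{\bU_1\bU_2}\in\calB_n(\eps)\big].
\]

\begin{proposition}\label{prop:iff}
Let $Q_n=Q$ and $R>0$, and assume \eqref{eq:rate}. The TRC exponent exists and is given by \eqref{eq:main} if and only if $\lambda_n(\eps)\to0$ for every $\eps>0$.
\end{proposition}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Conclusions}

Once the function $\alpha$ is removed from the formula and the code is generated by rejection sampling, the typical exponent of the RGV ensemble follows from first and second moments of independent words. Under the rate condition, the formula of Truong and Guill\'en i F\`abregas holds for every concave distance and, for a fixed composition and any distance, at all but countably many rates. At the remaining rates, its validity is decided by the expected number of harmful pairs with mutual information above $2R$.

\appendix[Proof of Proposition \ref{prop:iff}]

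Suppose that $\lambda_n(\eps)\to0$. By the union bound and Lemma~\ref{lem:sampling}(a), w.h.p.\ no two codewords have their joint type in $\calB_n(\eps)$. Proposition~\ref{prop:lower} then applies with
\[
\calD_n=\{P\in\calV_n:\ d(P_{XX'})>\Delta,\ F(P,R)>E(R,Q)-\eps\},
\]
and gives $E_n(\calC_n)\ge E(R,Q)-2\eps$ w.h.p. If this holds for every $\eps$, then \eqref{eq:sandwich} and \eqref{eq:bounded} yield \eqref{eq:main}.

Conversely, suppose that $\lambda=\lambda_n(\eps)\ge\lambda_0>0$ for some $\eps$ and infinitely many $n$, and consider only those $n$. Let $K$ count the pairs $i<j\le M$ with $\hat P_{\bU_i\bU_j}\in\calB_n(\eps)$. Then $\bbE K=\lambda$, and pairwise independence gives $\bbE K^2\le\lambda+\lambda^2$. By the Paley--Zygmund inequality,
\[
\bbP[K>\lambda/2]\ge\frac{(\bbE K)^2}{4\,\bbE K^2}\ge\frac{\lambda_0}{4(1+\lambda_0)} .
\]
Let $K'$ count those of these pairs for which another of the first $M$ proposals is at distance at most $\Delta$ from one of the two words. Then $\bbE K'\le2Mb\lambda$, so $K'\le\lambda/2$ w.h.p.

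Thus $K>K'$ with probability bounded away from zero. On this event, by Lemma~\ref{lem:sampling}(b), two codewords have joint type $P_{XX'}$ for some $P\in\calV_n$ with $F(P,R)\le E(R,Q)-\eps$ and $I_P(X;X')>2R$. By Lemma~\ref{lem:types} and \eqref{eq:kappa}, this pair alone gives
\[
\Pe(\calC_n)\ge\frac{\theta wp}{2Mq}\doteq
e^{-n[D(P)+J(P)+\gamma(P)-R]}\,e^{n[I_P(X;X')-2R]}\ge e^{-nF(P,R)} .
\]
Hence $E_n(\calC_n)\le E(R,Q)-\eps/2$ with probability bounded away from zero. Together with the upper bound in \eqref{eq:sandwich} and with \eqref{eq:bounded}, this gives $\liminf_n\bbE[E_n(\calC_n)]<E(R,Q)$.\hfill$\blacksquare$

\end{document}
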